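# HOW MANY VIOLATIONS DOES IT TAKE TO COMPLETE AN EXPLORATION SET?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many safe reinforcement learning (RL) algorithms grow an exploration set using a Gaussian Process (GP) model of an unknown cost. We ask how many violations such a model can save when the agent must reach every safely reachable state. We answer this for exact cost observations on a grid of $n^d$ states, under a Matérn prior of smoothness $\nu>1$. Exhaustive search commits $\Theta(n^{d-1})$ violations. For $\nu<d$, the minimum is asymptotic to $\sigma_*L\,n^{d-\nu}\sqrt{2(d-\nu)\log n}$, where $\sigma_*$ is a Szegő–Kolmogorov prediction error of the kernel and $L$ is a weighted perimeter of the safe region. We also determine the optimal trade-off curve between violations and missed safe states. A greedy confidence-bound rule attains all of it as its confidence parameter varies. Complete exploration with no violation is possible, with probability tending to one, if and only if $\nu>d$.

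## 1 INTRODUCTION

An agent that does not know which states are safe can err in two ways. It can enter an unsafe state, or it can give up a safe state that an optimal policy needs. Both errors are hardest to avoid at the edge of the safe region.

One family of methods extrapolates costs with a GP. SafeOpt (Sui et al., 2015), SafeMDP (Turchetta et al., 2016) and their successors (e.g., Prajapat et al., 2024) avoid violations with high probability and cover the states that are reachable with a prescribed safety margin. Their coverage guarantees exclude the states inside that margin. A second family tests state-action pairs individually. Castellano et al. (2023) detect all unsafe pairs almost surely with finite expected exposure. Zuo et al. (2026) give an instance-dependent complexity that accumulates over the unsafe actions on the reachable boundary. These tabular analyses do not generalize between states.

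LearnSEES (Anonymous) combines the two aims. It uses a noise-free GP and restarts from visited states, and it seeks the whole reachable safe set of a finite MDP. On a Gridworld it reports 82 violations, against 372 for an exhaustive "linear search". Its convergence argument, however, waits until every reachable pair has been tried and makes no use of the GP. This leaves open how much the GP can save.

Related questions arise outside RL. In active covering, Jiang & Rostamizadeh (2021) retrieve all positives among $N$ points with $\tilde O(N^{1-1/d})$ excess queries using binary labels, which is the order of linear search here. In Bayesian active search, querying the most probable positive is the standard myopic rule, and in general it can be far from optimal (Garnett et al., 2012). For noise-free Matérn bandits with $\nu<d$, Iwazaki (2025) bounds the sum of $N$ posterior standard deviations by $\tilde O(N^{1-\nu/d})$. We meet the same exponent. That bound does not count threshold crossings along an adaptive order, and our proofs do not use it.

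A sharp count of violations faces two difficulties:

- **Violations are informative.** A learner may enter some unsafe states on purpose in order to classify others. A lower bound must cover such strategies.
- **The data lie on one side of a random boundary.** An upper bound must control extrapolation from an adaptively grown set, including where the gradient of the cost is nearly zero.

We handle both through the half-space prediction theorem of Helson & Lowdenslager (1958). Applied to the spectral density, it gives predictors that use only the safe side of the boundary. Applied to the reciprocal density, a classical duality in prediction theory, it gives perturbations that are invisible from the safe side. The two constants agree and do not depend on the orientation of the boundary.

Our contributions are as follows: (1) We find the asymptotically optimal trade-off between violations and missed states, and show that a greedy rule attains it. (2) We find the minimum number of violations for complete exploration, with its leading constant. (3) We show that violations can be avoided altogether exactly when $\nu>d$. To our knowledge, not even the order of this minimum was previously known.

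## 2 PROBLEM FORMULATION

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The state space is the periodic grid $\mathcal S_n=(n^{-1}\mathbb Z/\mathbb Z)^d$, and each action moves the agent to one of its $2d$ neighbours. The cost $c:\mathbb T^d\to\mathbb R$ is drawn from a known GP prior. Entering $x$ reveals $c(x)$ exactly. A state is *safe* if $c(x)\le\theta$, where $\theta=\epsilon_{\rm risk}$ is fixed.

The agent starts at $0$ and observes $c(0)$. Let $R_n$ be the set of states joined to $0$ by a grid path of safe states. Let $\partial R_n$ be the set of states outside $R_n$ and adjacent to it.

Repeated visits reveal nothing new. A *learner* is therefore a possibly randomized rule that, given its observations, either *probes* a new state or stops. If $D$ is the final set of observed states, its numbers of *violations* and *missed states* are
$$V=|\{x\in D:c(x)>\theta\}|,\qquad M=|R_n\setminus D|.$$
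We set $V=M=0$ if $c(0)>\theta$. Our algorithm probes only neighbours of visited safe states. Our lower bounds allow probes anywhere.

Exploration is *complete* if $M=0$. This is exactly the condition under which the visited states support an optimal safe policy for every reward and horizon. Identifying $R_n$ without visiting it is no easier, since a learner that knows $R_n$ can visit it without further violations. *Linear search* probes all of $R_n\cup\partial R_n$.

## 3 ALGORITHM

We study the expansion step of LearnSEES in a sequential, safest-first form.

### 3.1 PREDICTION

Let $D_t$ be the observed set after $t$ probes, with $D_0=\{0\}$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. The *score* of $x\notin D_t$ is
$$Z_t(x)=\frac{\theta-\mu_t(x)}{\sigma_t(x)}.$$
Writing $\Phi$ and $\phi$ for the standard normal distribution function and density, $x$ is safe with posterior probability $\Phi(Z_t(x))$.

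### 3.2 EXPLORATION SET AND DEPLOYMENT

The *frontier* $F_t$ consists of the unobserved neighbours of safe states in $D_t$. A frontier state enters the exploration set if $\mu_t(x)+\alpha\sigma_t(x)\le\theta$, that is, if $Z_t(x)\ge\alpha$. Unlike in LearnSEES, $\alpha$ multiplies the standard deviation rather than the variance, and we allow it to be negative.

---
**Algorithm 1** Safest-First Expansion

1. **Input:** the prior, the threshold $\theta$, and a confidence parameter $\alpha\in\mathbb R$.
2. **while** some $x\in F_t$ has $Z_t(x)\ge\alpha$ **do**
3. &emsp;Select the $x\in F_t$ of largest score, breaking ties in a fixed order.
4. &emsp;Restart at a visited safe neighbour of $x$, move to $x$, and update the GP.
5. **Output:** the visited safe states.
---

## 4 THEORETICAL ANALYSIS

We first state the assumption and the optimal trade-off. We then treat complete exploration and the smoothness threshold. All limits are as $n\to\infty$, and learners may depend on $n$.

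### 4.1 OPTIMAL TRADE-OFF

**Assumption 4.1.** *The cost is a centered Gaussian field with covariance $\sum_{j\in\mathbb Z^d}a_je^{2\pi ij\cdot(x-y)}$, where $a_j=a_{-j}>0$ and $|j|^{2\nu+d}a_j\to A\in(0,\infty)$ as $|j|\to\infty$, for some $\nu>1$.*

This covers the periodic Matérn kernels with $\nu>1$. Define
$$f(\omega)=A\sum_{j\in\mathbb Z^d}|\omega+j|^{-2\nu-d},\qquad \sigma_*=\exp\Big(\frac12\int_{\mathbb T^d}\log f\Big).$$
Let $R$ be the component of $\{c<\theta\}$ containing $0$, taken to be empty if $c(0)\ge\theta$. With $\mathcal H^{d-1}$ denoting surface measure, put
$$L=\int_{\partial R\cap\{\nabla c\ne0\}}\frac{d\mathcal H^{d-1}}{|\nabla c|},\qquad \Lambda_n=\sigma_*L\,n^{d-\nu},\qquad \psi(z)=\phi(z)+z\Phi(z).$$
The problem is nontrivial on the event $\Omega_0=\{c(0)<\theta<\max c\}$. On this event $0<L<\infty$ almost surely (Lemmas A.1 and A.2).

**Theorem 1** (Optimal Trade-off). *Suppose Assumption 4.1 holds with $\nu<d$, and fix $\alpha\in\mathbb R$. Conditionally on $\Omega_0$:*

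*(a) Algorithm 1 satisfies $V/\Lambda_n\to\psi(-\alpha)$ and $M/\Lambda_n\to\psi(\alpha)$ in probability.*

*(b) Every learner satisfies $\Phi(\alpha)V+\Phi(-\alpha)M\ge(\phi(\alpha)-o_P(1))\Lambda_n$.*

The proof is in Appendix A.4. The limits in (a) give equality in (b). Hence no learner can lower one of the two leading constants without raising the other, and neither lookahead nor deliberate violations help at this order.

The scale $\Lambda_n$ has a simple meaning. The error in predicting a cost from a half-space of the grid is $\sigma_*n^{-\nu}$. About $\Lambda_n$ states along $\partial R$ have costs in a window of that width at the threshold.

### 4.2 COMPLETE EXPLORATION

Let $\alpha_n^*=\sqrt{2(d-\nu)\log n}$.

**Theorem 2** (Price of Completeness). *Suppose Assumption 4.1 holds with $\nu<d$. Conditionally on $\Omega_0$:*

*(a) For every learner and every $\eta>0$, $\mathbb P\big(M=0,\ V\le(1-\eta)\alpha_n^*\Lambda_n\big)\to0$.*

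*(b) Algorithm 1 with $\alpha=-(\alpha_n^*+1)$ has $\mathbb P(M=0)\to1$, and $V/(\alpha_n^*\Lambda_n)\to1$ in probability.*

*Both statements also hold with $V$ and $M$ exchanged, using $\alpha=\alpha_n^*+1$ in (b).*

The proof is in Appendix A.4. Completeness thus calls for an optimistic confidence bound. The best violation-free learner gives up asymptotically as many safe states as the best complete learner enters unsafe ones.

**Theorem 3** (Smoothness Threshold). *Suppose Assumption 4.1 holds, and fix $\alpha\in\mathbb R$. If $\nu>d$, Algorithm 1 has $\mathbb P(V=M=0)\to1$. If $\nu=d$, it has $V+M=O_P(1)$, while every learner has $\liminf_n\mathbb P(V+M\ge1)>0$.*

Together with Theorem 1, this shows that $\mathbb P(V=M=0)\to1$ is achievable if and only if $\nu>d$. All of these savings require tolerating a vanishing probability of failure.

**Proposition 4** (Almost Sure Completeness). *Under Assumption 4.1, a learner with $\mathbb P(M=0)=1$ almost surely probes all of $\partial R_n$. Conditionally on $\Omega_0$, both $|\partial R_n|/n^{d-1}$ and its reciprocal are bounded in probability.*

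Theorem 3 and Proposition 4 are proved in Appendix A.5.

## 5 EXAMPLE: PLANAR GRIDWORLD

For $d=2$, the results specialize as follows.

| Setting | Outcome |
|---|---|
| Linear search, or the best almost surely complete learner | $\Theta(n)$ violations |
| Matérn-3/2, complete with probability tending to 1 | $(1+o_P(1))\,\sigma_*L\sqrt{n\log n}$ violations |
| Matérn-2, fixed $\alpha$ | $O_P(1)$ violations and missed states |
| Matérn-5/2, complete with probability tending to 1 | no violations |

For Matérn-3/2, the choices $\alpha=0,1,2$ give limits of $(V,M)/\Lambda_n$ of about $(0.399,0.399)$, $(0.083,1.083)$ and $(0.008,2.008)$.

## 6 CONCLUSION

For $1<\nu<d$, a GP reduces the violations needed for complete exploration from order $n^{d-1}$ to order $n^{d-\nu}\sqrt{\log n}$. For $\nu>d$, it removes them. Safest-first expansion is optimal down to the leading constant. Our analysis assumes a correct prior and exact observations, and the upper bounds assume deterministic moves. We do not treat $\nu\le1$.

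## REFERENCES

Anonymous. Safe learning through controlled expansion of exploration set. Manuscript.

A. Castellano, H. Min, J. A. Bazerque, and E. Mallada. Learning to act safely with limited exposure and almost sure certainty. *IEEE Transactions on Automatic Control*, 2023.

R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.

D. Geman and J. Horowitz. Occupation densities. *Annals of Probability*, 1980.

H. Helson and D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Mathematica*, 99, 1958.

S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025.

H. Jiang and A. Rostamizadeh. Active covering. *ICML*, 2021.

M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

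W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

M. Turchetta, F. Berkenkamp, and A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. *NeurIPS*, 2016.

Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

## A TECHNICAL APPENDICES

Throughout, $n$ is large, and $C,\kappa$ are positive constants independent of $n$. "Whp" means with probability tending to one. A vector $p$ is *irrational* if $k\cdot p\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$. The *grid distance* between $x$ and $y$ is $n|x-y|_\infty$. Set
$$\beta=\sqrt{10d\log n},\qquad \delta_1=n^{-1}\log n,\qquad \delta_\nu=n^{-\nu}\log n,$$
so that $\Phi(-\beta)\le n^{-5d}$.

We allow $\alpha$ to depend on $n$, subject to $|\alpha|\le\sqrt{2d\log n}$. Define
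$$w_\pm=\frac{\Phi(\pm\alpha)}{\phi(\alpha)},\qquad W_\alpha=w_+V+w_-M,\qquad \rho(z)=\min\{w_+\Phi(-z),\,w_-\Phi(z)\}.$$
The two terms in $\rho$ are the expected losses from probing and from skipping a state of score $z$. The first attains the minimum exactly when $z\ge\alpha$. Since $\psi'=\Phi$,
$$\int\rho=w_+\psi(-\alpha)+w_-\psi(\alpha)=1,\qquad \rho\le\rho(\alpha)\le2.\tag{1}$$
Since $w_\pm\le Cn^d$, the mass of $\rho$ outside $[-\beta,\beta]$ tends to zero.

### A.1 PRELIMINARIES

By Kolmogorov's criterion, $c\in C^{1,\lambda}$ almost surely for every $\lambda<\min(1,\nu-1)$. The vector $\nabla c(0)$ has a bounded density.

Let $b(x)$ be the infimum, over continuous paths from $0$ to $x$, of the maximum of $c$ along the path. Then $b\ge c$ and $R=\{b<\theta\}$. Also $|b(x)-b(y)|\le|x-y|\sup_{[x,y]}|\nabla c|$, and $b$ is 1-Lipschitz as a function of $c$ in the supremum norm. Any continuous path between two states can be *shadowed* by a grid path that stays within $C/n$ of it.

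The average $\bar c=\int c\sim N(0,a_0)$ is independent of $c-\bar c$, and $c-\bar c$ determines $b-\bar c$ and $\nabla c$. Integrating over $\bar c$ gives, for $G\in\{b,c\}$ and Borel sets $B$,
$$\mathbb P\big(|G(x)-\theta|\le t,\ \nabla c(x)\in B\big)\le Ct\,\mathbb P(\nabla c(0)\in B).\tag{2}$$

A *perturbation* is a centered family $(Y(x))_{x\in\mathcal S_n}$, jointly Gaussian with $c$, such that $\operatorname{Var}(Y(x)-c(x))\le Cn^{-2\nu}$. The modes $j=0,\pm e_i$ show that $t_1c(x)+t_2c(y)$ has standard deviation at least $\kappa|t||x-y|$. Since $\nu>1$, the same holds for $Y$ at distinct states. The marginal variances are bounded below, so
$$(c(x),c(y))\text{ and }(Y(x),Y(y))\text{ have densities at most }C/|x-y|.\tag{3}$$

Let $\ell$ be the measure $|\nabla c|^{-1}d\mathcal H^{d-1}$ on $\{c=\theta,\nabla c\ne0\}$. The next lemma is a version of the standard second-moment construction of occupation densities (Geman & Horowitz, 1980).

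**Lemma A.1.** *Let $Y$ be a perturbation. Let $q_n$ be probability densities converging weakly to the point mass at $\theta$, with $\sup q_n=o(n^d)$. Let $\Gamma_n\subset\mathcal S_n$ be deterministic and equidistributed, with $|\Gamma_n|/n^d\to\kappa$. Then, for every continuous $\chi$,*
$$T^{(n)}:=n^{-d}\sum_{x\in\Gamma_n}\chi(x)q_n(Y(x))\to\kappa\,\ell(\chi)\quad\text{in }L^2.$$
*Moreover, almost surely $\nabla c$ is irrational $\ell$-almost everywhere.*

*Proof.* Let $p_{x,y}$ be the density of $(c(x),c(y))$, and put
$$I=\iint\chi(x)\chi(y)p_{x,y}(\theta,\theta)\,dx\,dy,\qquad T_\epsilon=\frac1{2\epsilon}\int\chi\,\mathbf 1\{|c-\theta|\le\epsilon\}.$$
The bound (3) is integrable because $d\ge2$. Hence $\mathbb ET_\epsilon T_{\epsilon'}\to I$ as $\epsilon,\epsilon'\to0$, so $T_\epsilon$ converges in $L^2$.

Multiply the integrand of $T_\epsilon$ by a continuous function of $\nabla c$ that vanishes near $0$. By the implicit function theorem and the coarea formula, the result converges almost surely to the corresponding $\ell$-integral. Fatou's lemma and (2) then give $\mathbb E\ell\{\nabla c\in B\}\le C\,\mathbb P(\nabla c(0)\in B)$ for open, hence Borel, sets $B$. This proves the last claim. By (2), the part of $T_\epsilon$ with $|\nabla c|\le\eta$ has $L^1$ norm $O(\eta^d)$. So the limit of $T_\epsilon$ is $\ell(\chi)$.

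In $\mathbb E(T^{(n)})^2$, the diagonal contributes at most $Cn^{-d}\sup q_n=o(1)$. Distinct pairs within distance $\eta$ contribute $O(\eta^{d-1})$ by (3). For the remaining pairs, the densities converge uniformly to $p_{x,y}$. Thus $\mathbb E(T^{(n)})^2\to\kappa^2I$. Likewise $\lim_\epsilon\lim_n\mathbb ET^{(n)}T_\epsilon=\kappa I$. Therefore $\lim_\epsilon\lim_n\mathbb E(T^{(n)}-\kappa T_\epsilon)^2=0$. □

Let $U$ be the open set of points that have a neighbourhood $B$ with $\nabla c\ne0$ on $B$ and $B\cap\{c<\theta\}\subset R$.

**Lemma A.2.** *Almost surely:*

*(a) $L=\ell(U)=\ell\{b\le\theta\}$.*

*(b) On $\Omega_0$, $U$ meets $\{c=\theta\}$, and $L>0$.*

*(c) For each compact $Q\subset U$ and all large $n$, every safe state in $Q$ lies in $R_n$.*

*Proof.* (a) Let $c(x)=\theta$ and $\nabla c(x)\neq0$. Then $x\in U$ implies $x\in\partial R$, which implies $b(x)\le\theta$. Conversely, suppose $b(x)\le\theta$. In a suitable neighbourhood of $x$, the set $\{c<\theta\}$ is connected and is joined to $x$ within $\{c\le\theta\}$. It therefore contains a rational point $q$ with $b(q)\le\theta$. By (2), almost surely no rational point has $b(q)=\theta$. So $q\in R$, and $x\in U$.

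(b) On a fixed segment, the critical values of the $C^1$ function $c-\bar c$ form a null set. Since $\bar c$ is independent of that set, $\theta$ is almost surely a regular value of $c$ on every segment with rational endpoints. Take such a segment from $0$ to an unsafe point. Its first exit from $R$ is a point of $\partial R$ with $\nabla c\ne0$. By the proof of (a), this point lies in $U$, so $\ell(U)>0$.

(c) From a safe state in $Q$, follow its steepest descending coordinate direction for a small fixed distance. By compactness, the path is safe and ends in a fixed compact subset of $R$. On that subset $b$ is bounded away from $\theta$, so shadowing places the endpoint in $R_n$. □

For a finitely supported $u:\mathbb Z^d\to\mathbb R$, write $\hat u(\omega)=\sum_ku_ke^{2\pi ik\cdot\omega}$, and call $\operatorname{supp}u\setminus\{0\}$ its *footprint*. We use the following theorem (Helson & Lowdenslager, 1958; for general ordered groups see Rudin, 1962, Chapter 8). If $g\ge0$ is even and integrable on $\mathbb T^d$ and $p$ is irrational, then
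$$\inf\int|\hat u|^2g=\exp\int\log g,\tag{4}$$
where the infimum is over $u$ with $u_0=1$ and footprint in $\{k\cdot p<0\}$. Real coefficients suffice because $g$ is even.

Fix an integer $m>2\nu$. A *stencil* is a $u$ with $u_0=1$ and $\hat u(\omega)=O(|\omega|^m)$. Put $\sigma_u^2=\int|\hat u|^2f$. The $2d$ *axial* stencils are given by $\hat u(\omega)=(1-e^{2\pi i\,v\cdot\omega})^m$ with $v\in\{\pm e_i\}$.

**Lemma A.3.** *Let $p$ be irrational.*

*(a) For a stencil $u$, the standard deviation of $\sum_ku_kc(x+k/n)$ is asymptotic to $\sigma_un^{-\nu}$.*

*(b) If $\sigma>\sigma_*$, some stencil with footprint in $\{k\cdot p<0\}$ has $\sigma_u<\sigma$.*

*(c) If $0<\sigma<\sigma_*$, there are an integer $K$ and a finitely supported $h$, with $h_0=1$ and footprint in $\{k\cdot p>0\}$, such that the following holds. Let $h^x(x+k/n)=h_k$ and $s=\sigma n^{-\nu}$. If the states of a deterministic set $\Gamma$ are at mutual grid distance at least $K$, then the $h^x$, $x\in\Gamma$, have disjoint supports, and on $\mathcal S_n$*
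$$c=Y+s\sum_{x\in\Gamma}\zeta_xh^x.\tag{5}$$
*Here $Y$ is a perturbation and the $\zeta_x$ are independent standard normals, independent of $Y$.*

*Proof.* (a) The variance multiplied by $n^{2\nu}$ is $n^{-d}\sum_jn^{2\nu+d}a_j|\hat u(j/n)|^2$. This is a dominated Riemann sum for $A\int_{\mathbb R^d}|\omega|^{-2\nu-d}|\hat u|^2=\sigma_u^2$.

(b) Take an axial stencil $u'$ with $v\cdot p<0$. The function $g=|\hat u'|^2f$ is integrable, and $\int\log g=\int\log f$ by Jensen's formula. Apply (4) to $g$ and multiply the resulting polynomial by $\hat u'$.

(c) The function $1/f$, set to $0$ at the origin, is continuous. Applying (4) to $1/f$ and $-p$ gives $h$ with $\int|\hat h|^2/f<\sigma^{-2}$. Choose a trigonometric polynomial $P>1/f$ with $\int|\hat h|^2P\le\sigma^{-2}$. Let $K$ exceed both the degree of $|\hat h|^2P$ and the diameter of $\operatorname{supp}h$.

The covariance matrix $\Sigma$ of $c$ on $\mathcal S_n$ is circulant. Its eigenvalues are $n^{-2\nu}f_n(\omega)$, $\omega\in\mathcal S_n$, where
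$$f_n(\omega)=n^{2\nu+d}\sum_{j/n\equiv\omega}a_j.$$
We have $f_n/f\to1$ uniformly away from $0$, and $1/f_n\le C(|\omega|+1/n)^{2\nu+d}$. Hence $1/f_n-1/f\to0$ uniformly, and $1/f_n\le P$.

Let $H$ be the matrix with columns $h^x$, $x\in\Gamma$. By Parseval's identity and the separation of $\Gamma$,
$$t^\top H^\top\Sigma^{-1}Ht\le n^{2\nu-d}\sum_{\omega\in\mathcal S_n}\Big|\sum_{x\in\Gamma}t_xe^{2\pi i\,nx\cdot\omega}\Big|^2|\hat h(\omega)|^2P(\omega)=n^{2\nu}|t|^2\int|\hat h|^2P\le\frac{|t|^2}{s^2}.$$
With an independent standard normal vector $\zeta'$, we may therefore set
$$\zeta=sH^\top\Sigma^{-1}c+(I-s^2H^\top\Sigma^{-1}H)^{1/2}\zeta',\qquad Y=c-sH\zeta.$$
Then $\operatorname{Cov}(\zeta)=I$ and $\operatorname{Cov}(Y,\zeta)=0$. □

### A.2 LOWER BOUND

**Proposition A.4.** *If $\nu<d$ and $\limsup|\alpha|/\alpha_n^*\le1$, then every learner satisfies $n^{\nu-d}W_\alpha\ge\sigma_*L-o_P(1)$.*

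*Proof.* For $\alpha>0$, both $w_+$ and $\alpha w_-=\int_0^\infty e^{-t-t^2/(2\alpha^2)}dt$ increase with $\alpha$. With the symmetric statement for $\alpha<0$, this gives $W_\alpha\ge(1-\eta)W_{(1-\eta)\alpha}$ for $0<\eta<1$. We may therefore assume $\limsup|\alpha|/\alpha_n^*<1$, so that $w_\pm=o(n^{d-\nu})$. Fix $\sigma\in(0,\sigma_*)$.

*Step 1: independent decisions.* Take $h$ and $K$ from Lemma A.3(c). Using residues modulo $K$, partition all but $O(n^{d-1})$ states into $K^d$ equidistributed, $K$-separated sets $\Gamma$.

For each $\Gamma$, use (5) and put $z_x=(\theta-Y(x))/s$. Then $x\in\Gamma$ is safe exactly when $\zeta_x\le z_x$. Call $x$ *opened* if the learner observes some state in $\operatorname{supp}h^x$, and define
$$X_x=w_+\mathbf 1\{x\text{ opened and unsafe}\}+w_-\mathbf 1\{x\text{ unopened and safe}\}.$$

Condition on $Y$ and on the learner's random seed. Reveal the $\zeta_x$ in order of opening, followed by the unopened ones in a fixed order. The variables already revealed determine the next $x$ and whether it is opened, while $\zeta_x$ remains standard normal. Thus $\mathbb E[X_x\mid\text{past}]\ge\rho(z_x)$. Put
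$$X'_x=\frac{\rho(z_x)}{\mathbb E[X_x\mid\text{past}]}X_x\le X_x.$$
The terms $X'_x-\rho(z_x)$ are martingale differences, with conditional variances at most $\max(w_+,w_-)\rho(z_x)$. Since $\mathbb E\rho(z_x)\le Cs$, any sum of them with bounded deterministic weights has variance $o(n^{2(d-\nu)})$. Lemma A.1 with $q_n(y)=s^{-1}\rho((\theta-y)/s)$ now gives, for every continuous $\chi$,
$$n^{\nu-d}\sum_\Gamma\sum_{x\in\Gamma}\chi(x)X'_x\to\sigma\ell(\chi)\quad\text{in probability.}\tag{6}$$

*Step 2: isolation.* *Retain* $x\in\Gamma$ if $|z_x|\le\beta$ and no other state $y$ within grid distance $\log n$ has $|Y(y)-\theta|\le\delta_\nu$. This condition depends only on $Y$. By (1) and (3), the expected sum of $X'_x$ over the states not retained is at most
$$Cn^{-3d}+Cn^{d+1}(\log n)^d\delta_\nu^2=o(n^{d-\nu}).$$
So (6) also holds with the sum restricted to retained states.

Consider finitely many choices of $h$. Whp all their variables satisfy $|\zeta_x|\le\beta$. A state $y$ retained in any one decomposition then has $|c(y)-\theta|\le2\beta s$, and hence $|Y(y)-\theta|\le\delta_\nu$ in every decomposition. Distinct retained states are therefore at grid distance greater than $\log n$, even when they come from different decompositions.

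*Step 3: charging.* Let $O_h$ be the open set of $p$ with $k\cdot p>0$ throughout the footprint of $h$. Countably many of these sets cover all irrational vectors. Every subsequence has a further subsequence along which, almost surely and for all these $h$, the measures in the restricted form of (6) converge weakly and eventually $\max|\zeta_x|\le\beta$. Fix such a realization with $L>0$, and let $\eta>0$.

By Lemmas A.1 and A.2(a) and a partition of unity, there are finitely many continuous functions $\chi_h\ge0$, compactly supported in $U\cap\{\nabla c\in O_h\}$, with
$$\sum_h\chi_h\le1,\qquad \sum_h\ell(\chi_h)\ge L-\eta.$$
Let $x\in\operatorname{supp}\chi_h$ be retained, with $n$ large.

- If $x$ is safe and unopened, it is a missed state by Lemma A.2(c).
- If $x$ is unsafe, so is all of $\operatorname{supp}h^x$, because $\nabla c(x)\in O_h$. Opening $x$ therefore requires a violation within bounded grid distance of $x$.

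By Step 2, distinct states $x$ are charged to distinct violations. Hence
$$W_\alpha\ge\sum_h\sum_{x\text{ retained}}\chi_h(x)X'_x,$$
and $\liminf n^{\nu-d}W_\alpha\ge\sigma(L-\eta)$ along the subsequence. Since $\eta>0$ and $\sigma<\sigma_*$ are arbitrary, the proposition follows. □

### A.3 UPPER BOUND

Choose $0<\lambda<\min(1,\nu-1)$ and $\gamma\in(0,1)$ such that
$$\gamma(1+\lambda)<1,\qquad \gamma d(1-\lambda)<1,\qquad\begin{cases}\gamma\lambda d>\nu-1&\text{if }\nu<2,\\ \lambda(d+1)>d-1&\text{if }\nu\ge2.\end{cases}\tag{7}$$
For $\nu<2$, take $\gamma$ slightly above $1/d$ and then $\lambda$ close to $\nu-1$. For $\nu\ge2$, take $\gamma=1/(2d)$ and $\lambda$ close to $1$. Put $r=n^{-\gamma}$ and $g=r^\lambda$. Then $\delta_1=o(gr)$ and $\delta_\nu=o(g/n)$.

Run Algorithm 1, and let $\tau$ be its stopping time. Let $\tau_0\le\tau$ be the first time at which no frontier score is at least $\beta$, and put $D^0=D_{\tau_0}$. A stencil is *available* at $x$ if $x+k/n\in D^0$ for all $k$ in its footprint. Define the set of nearly critical states
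$$\mathcal B=\{x\in\mathcal S_n:|b(x)-\theta|\le\delta_1,\ |\nabla c(x)|_\infty\le2g\}.$$

**Lemma A.5.** *There are deterministic integers $N_n=o(n^{d-\nu})$, equal to $0$ if $\nu\ge2$, such that whp the following hold whenever $c(0)\le\theta$.*

*(a) $|c(x)-\mu_t(x)|\le\beta\sigma_t(x)$ for all $t$ and all states $x$. Also $|\nabla c|\le\sqrt{\log n}$, and $|\nabla c(x)-\nabla c(y)|\le g/10$ whenever $|x-y|\le2r$.*

*(b) $|\mathcal B|\le N_n$.*

*(c) Every state with $b(x)\le\theta+2\delta_1$, $|\nabla c(x)|_\infty\ge g$ and $c(x)\le\theta-\delta_\nu$ lies in $D^0$.*

*(d) For every $x\in(R_n\cup\partial R_n)\setminus(D^0\cup\mathcal B)$, either an axial stencil is available at $x$, or $x$ is unsafe and $Z_t(x)<-\beta$ for all $t\ge\tau_0$.*

*Proof.* (a) The first claim is a union bound over at most $n^{2d}$ conditionally Gaussian variables. The others follow from sample regularity with an exponent slightly above $\lambda$.

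We record two consequences. First, $D^0$ contains only safe states, and by the definition of $\tau_0$,
$$x\text{ adjacent to }D^0,\quad c(x)\le\theta-2\beta\sigma_{\tau_0}(x)\quad\Longrightarrow\quad x\in D^0.\tag{8}$$
Second, a neighbour of $D^0$ has $\sigma_{\tau_0}\le C/n$, so shadowing and induction along a grid path give
$$b(x)\le\theta-\delta_1\quad\Longrightarrow\quad x\in D^0\qquad(x\in\mathcal S_n).\tag{9}$$

(b) Fix an $r$-net of the torus with at most $Cr^{-d}$ points. If $\nu<2$, then $\mathbb E|\mathcal B|\le Cn^d\delta_1g^d$ by (2). By (7), this is polynomially smaller than $n^{d-\nu}$, and Markov's inequality applies. If $\nu\ge2$, a state of $\mathcal B$ yields a net point with $|b-\theta|\le Cgr$ and $|\nabla c|\le Cg$. By (2) and (7), this has probability at most $Cr^{1-d}g^{d+1}\to0$.

(c) We first show that whp
$$\text{no }y\in\mathbb T^d\text{ has both }|b(y)-\theta|\le2\delta_1\text{ and }c(y)\le b(y)-gr/4.\tag{10}$$
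Given such a $y$, let $O$ be its component in $\{c<b(y)\}$. The function $b$ is constant on $O$. The minimum of $c$ over $\overline O$ is attained at a critical point in $O$. By (a), the ball of radius $r$ about that point lies in $O$. Thus some net point has $|b-\theta|\le2\delta_1$ and $|\nabla c|\le g$. By (2) and (7), this has probability at most $Cr^{-d}\delta_1g^d\to0$.

Now let $x$ be as in (c), and choose $v\in\{\pm e_i\}$ with $v\cdot\nabla c(x)\le-g$. Along $x+tv$, $0\le t\le2r$, the cost falls at rate at least $0.9g$, and $b\le b(x)$. For $t\ge r$, statement (10) forces $b<\theta-2\delta_1$. By (9), the states on this half of the segment lie in $D^0$, and there are more than $m$ of them.

Work backwards along the segment. A state whose next $m$ states lie in $D^0$ has $\sigma_{\tau_0}\le Cn^{-\nu}$, by Lemma A.3(a) for an axial stencil. Its cost is at most $\theta-\delta_\nu$, so it lies in $D^0$ by (8). The induction reaches $x$.

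(d) By (a), every state of $R_n\cup\partial R_n$ has $b\le\theta+\delta_1$. By (9), $b(x)>\theta-\delta_1$. Since $x\notin\mathcal B$, we get $G:=|\nabla c(x)|_\infty>2g$. Choose $v$ with $v\cdot\nabla c(x)=-G$. Then
$$c(x+jv/n)\le c(x)-0.9jG/n\qquad(1\le j\le m+1).$$
If $c(x)\le\theta+\delta_\nu$, these states lie in $D^0$ by (c), so an axial stencil is available.

Otherwise $x$ is unsafe and has a safe neighbour, so $c(x)\le\theta+1.1G/n$. The states with $2\le j\le m+1$ then lie in $D^0$ by (c). Using the axial stencil first at $x+v/n$ and then at $x$ gives $\sigma_{\tau_0}(x)\le Cn^{-\nu}$. Hence, for $t\ge\tau_0$, we have $Z_t(x)\le\beta-\delta_\nu/\sigma_t(x)<-\beta$. □

We next analyze a comparison rule. For a stencil $u$, write $\sum_ku_kc(x+k/n)=s\xi_x$, where $\xi_x$ is standard normal and $s\sim\sigma_un^{-\nu}$. The prediction $c(x)-s\xi_x$ uses only the footprint. The *stencil rule* probes $x$ when this prediction is at most $\theta-\alpha s$. With $y=(c(x)-\theta)/s$, its loss is
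$$X^u_x=w_+\mathbf 1\{0<y\le\xi_x-\alpha\}+w_-\mathbf 1\{\xi_x-\alpha<y\le0\}.$$

**Lemma A.6.** *We have $\mathbb EX^u_x\le Cn^{-\nu}$. If $\nu<d$, then $n^{\nu-d}\sum_xX^u_x$ is uniformly integrable, and*
$$n^{\nu-d}\,\mathbb E\sum_x\chi(x)X^u_x\to\sigma_u\,\mathbb E\ell(\chi)$$
*whenever $\chi(x)$ is a fixed bounded Lipschitz function of $(b(x),\nabla c(x))$.*

*Proof.* The integral of the loss over $y$ is
$$\Pi(\xi_x)=w_+(\xi_x-\alpha)_++w_-(\alpha-\xi_x)_+,$$
which has mean $1$ by (1). Since $\sum_ku_k=0$, the variable $\xi_x$ depends only on $c-\bar c$. Hence
$$\mathbb E[X^u_x\mid c-\bar c]\le Cs\,\Pi(\xi_x),\tag{11}$$
which proves the first claim. We also have
$$\sup_\alpha\mathbb E\big[\Pi(\xi_x);|\xi_x|>K\big]\to0\quad\text{as }K\to\infty.\tag{12}$$
To see this, take $\alpha\ge0$ by symmetry. The second term of $\Pi$ is at most $C(1+|\xi_x|)$, because $w_-\le C/(1+\alpha)$. The first term has mean at most $\alpha^{-2}$, and it is $O(|\xi_x|)$ on any bounded range of $\alpha$.

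On $\{|\xi_x|\le K\}$,
$$X^u_x\le C_K(1+|\alpha|)^{-1}\mathbf 1\{|c(x)-\theta|\le(K+|\alpha|)s\}.$$
By Lemma A.1, the normalized sum of these terms is bounded in $L^2$. By (11) and (12), the remainder is uniformly small in $L^1$ for large $K$. This proves uniform integrability.

For the limit, put $G_x=\operatorname{Cov}(c(\cdot),\xi_x)$. The field $c^x=c-\xi_xG_x$ is independent of $\xi_x$. For $l=0,1$, since $m>2\nu$,
$$\|\nabla^lG_x\|_\infty\le Cs^{-1}\sum_ja_j|j|^l\min(1,|j/n|^m)\le Cn^{l-\nu}.$$
Thus $Y(x)=c^x(x)$ is a perturbation. Also, computing $\chi(x)$ from $c^x$ instead of $c$ changes it by at most $C\min(1,|\xi_x|n^{1-\nu})$.

Write $\mathbb E[X^u_x\mid c^x]=s\,q_n(Y(x))$. By stationarity, $q_n$ does not depend on $x$. It has the following properties.

- It integrates to $\mathbb E\Pi=1$, by Fubini's theorem.
- It is at most $(w_+\Phi(-\alpha)+w_-\Phi(\alpha))/s\le4/s=o(n^d)$.
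- It concentrates at $\theta$, by (12).

Replace $c$ by $c^x$ in $\chi(x)$, condition on $c^x$, and then replace it back. Bounding the errors with (11) and (12), we obtain
$$\mathbb E[\chi(x)X^u_x]=s\,\mathbb E[\chi(x)q_n(Y(x))]+o(s)$$
uniformly in $x$. By Lemma A.1, the measures with masses $n^{-d}q_n(Y(x))$ converge weakly in probability to $\ell$, and their total masses are bounded in $L^2$. Their integrals of the bounded, continuous, random function $\chi$ therefore converge in $L^1$. □

Let $M'$ be the number of safe states on the final frontier, and put $W'=w_+V+w_-M'$.

**Proposition A.7.** *For Algorithm 1:*

*(a) $M'=0$ implies $M=0$, and whp $M'\le M\le M'+N_n$.*

*(b) $W'=O_P(n^{d-\nu})$.*

*(c) If $\nu<d$, then for every $\epsilon>0$ there are events $\mathcal E_n$, holding whp, with $\limsup n^{\nu-d}\,\mathbb E[W';\mathcal E_n]\le\sigma_*\mathbb EL+\epsilon$.*

*Proof.* (a) On a safe path from $0$ to a missed state, the first unobserved state lies on the frontier. By Lemma A.5(d), every missed state outside $\mathcal B$ lies on the frontier.

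(b) Fix a finite list of stencils $u_1,u_2,\dots$ that ends with the axial ones. Let $\mathcal E_n$ be the event of Lemma A.5, intersected with the event that $|\xi_x|\le\beta$ for all states and all listed stencils.

For $x\ne0$, let $\tau_x$ be the time at which $x$ is selected, before its cost is seen. If $x$ is never selected, let $\tau_x=\tau$. This is a stopping time. Let $X_x$ be the contribution of $x$ to $W'$. On $\{x\in F_{\tau_x}\}$, the algorithm probes $x$ exactly when $Z_{\tau_x}(x)\ge\alpha$. On that event, therefore,
$$\mathbb E[X_x\mid\text{observations at }\tau_x]=\rho(Z_{\tau_x}(x)).\tag{13}$$
This is the least conditional loss of any decision about $x$ based on those observations.

Among the states with $\tau_x\ge\tau_0$ and $x\in F_{\tau_x}$, distinguish two types. Both are determined at time $\tau_x$.

- *Type I:* some listed stencil is available. Let $i(x)$ be the index of the first one.
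- *Type II:* no listed stencil is available, and $Z_{\tau_x}(x)\ge-\beta$.

On $\mathcal E_n$, no other state contributes to $W'$, by Lemma A.5(a). On $\mathcal E_n$ there are at most $N_n$ states of type II, by Lemma A.5(b) and (d).

Order the type II states by $\tau_x$, breaking ties in a fixed order. Whether $x$ is among the first $N_n$ is known at time $\tau_x$. By (1) and (13), the first $N_n$ contribute at most $2N_n$ in expectation. For type I states, compare (13) with the rule of the stencil $u_{i(x)}$, whose inputs have been observed. This gives
$$\mathbb E[W';\mathcal E_n]\le2N_n+\sum_i\sum_x\mathbb E\big[X^{u_i}_x;\ x\text{ of type I},\ i(x)=i\big].\tag{14}$$
By Lemma A.6, the right side is $O(n^{d-\nu})$.

(c) Let $J_i(p)$ be the maximum of $k\cdot p$ over the footprint of $u_i$. Fix $\sigma>\sigma_*$ and $\epsilon'>0$. By Lemma A.3(b), countably many open sets $\{J<0\}$, coming from stencils with $\sigma_u<\sigma$, cover the irrational vectors. By Lemma A.1, we can therefore begin the list with stencils $u_1,\dots,u_I$ such that $\sigma_{u_i}<\sigma$ and
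$$\mathbb E\,\ell\{J_i(\nabla c)\ge0\text{ for all }i\le I\}\le\epsilon'.$$

By uniform integrability, restricting the expectations in (14) to $\mathcal E_n$ changes their sum by $o(n^{d-\nu})$. Suppose that $\mathcal E_n$ holds, that $x$ has type I with $i(x)=i$, and that $X_x^{u_i}\ne0$. Then $|c(x)-\theta|\le\delta_\nu$ and $b(x)\le\theta+\delta_1$. For bounded $k$ it follows that, uniformly,
$$c(x+k/n)=\theta+\frac{k\cdot\nabla c(x)+o(1)}{n}.$$
Fix $\eta>0$. Since $D^0$ is safe, $J_i(\nabla c(x))\le\eta$. For $j<i$ we have $J_j(\nabla c(x))\ge-\eta$, since otherwise Lemma A.5(c) would make $u_j$ available. Thus $\Delta_i(x)\le\eta$, where
$$\Delta_i=\max\Big\{b-\theta,\ J_i(\nabla c),\ \max_{j<i}\big(-J_j(\nabla c)\big)\Big\}.$$
Apply Lemma A.6 with $\chi=\min\{1,(2-\Delta_i/\eta)_+\}$, and let $\eta\downarrow0$. We obtain
$$\limsup n^{\nu-d}\,\mathbb E[W';\mathcal E_n]\le\sum_i\sigma_{u_i}\mathbb E\,\ell\{\Delta_i\le0\}.$$
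Where $\nabla c$ is irrational, $\Delta_i\le0$ means that $b\le\theta$ and that $i$ is the first index with $J_i(\nabla c)<0$. These conditions are disjoint in $i$. By Lemma A.2(a), the sum is at most $\sigma\mathbb EL+C\epsilon'$, where $C$ depends only on the axial stencils. Taking $\sigma$ close to $\sigma_*$ and $\epsilon'$ small completes the proof. □

### A.4 PROOFS OF THEOREMS 1 AND 2

Let $\nu<d$, and let $\alpha$ be either fixed or equal to $\pm(\alpha_n^*+1)$. We first show that Algorithm 1 satisfies
$$n^{\nu-d}W_\alpha\to\sigma_*L\quad\text{in probability.}\tag{15}$$
For $\alpha=-(\alpha_n^*+1)$ we have
$$w_+\sim1/\alpha_n^*,\qquad w_-/n^{d-\nu}\to\infty.\tag{16}$$
Proposition A.7(a) and (b) then give $M=M'=0$ whp. In the other cases $w_-$ is bounded. So in all cases $W_\alpha-W'=o_P(n^{d-\nu})$.

Put $T_n=n^{\nu-d}W'\mathbf 1_{\mathcal E_n}-\sigma_*L$. By Proposition A.4, the negative part of $T_n$ tends to zero in probability. It is dominated by the integrable variable $\sigma_*L$, so it also tends to zero in mean. Proposition A.7(c) now gives $\limsup\mathbb E(T_n)_+\le\epsilon$. Since $\epsilon$ is arbitrary, Markov's inequality proves (15).

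**Proof of Theorem 1.** Part (b) is Proposition A.4.

For (a), take any subsequence. Pass to a further subsequence along which (15) holds almost surely, as does (b) for every rational parameter. Any limit point $(v,v')$ of $(V,M)/\Lambda_n$ is finite. By continuity it satisfies
$$\Phi(a)v+\Phi(-a)v'-\phi(a)\ge0\quad\text{for all }a\in\mathbb R,$$
with equality at $a=\alpha$. The derivative in $a$ must vanish there, so $v'=v+\alpha$. The equality then gives $v=\psi(-\alpha)$ and $v'=\psi(\alpha)$. □

**Proof of Theorem 2.** Take $\alpha=-(\alpha_n^*+1)$. On $\{M=0\}$, (16) gives $W_\alpha=(1+o(1))V/\alpha_n^*$. Proposition A.4 therefore proves (a), and (15) and (16) prove (b). Changing the sign of $\alpha$ exchanges $w_+$ and $w_-$, which gives the last assertion. □

### A.5 PROOFS OF THEOREM 3 AND PROPOSITION 4

**Proof of Theorem 3.** For $\nu\ge d$ we have $N_n=0$, so Proposition A.7 gives $V+M=O_P(n^{d-\nu})$. Since $V+M$ is an integer, both upper bounds follow.

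Let $\nu=d$. The functions $1/f_n$ are uniformly bounded, so $\Sigma\succeq s^2I$ with $s=\kappa n^{-d}$. Write $c=Y+s\zeta$ on $\mathcal S_n$, where $\zeta$ is a standard normal vector independent of $Y$. For a constant $K$, call $x\neq0$ *doubtful* if $|Y(x)-\theta|\le Ks$ and $x$ is joined to $0$ by a grid path whose other states satisfy $Y\le\theta-\beta s$. We claim that, for suitable $K$, a doubtful state exists with probability bounded below.

Let $E$ be the event that $|\bar c-\theta|\le1/2$ and that $c-\bar c+\cos2\pi x_1$ and its gradient are everywhere at most $1/10$ in norm. This event has positive probability, because $\cos2\pi x_1$ lies in the Cameron–Martin space of $c-\bar c$.

Let $N$ count the states with $|c(x)-\theta|\le s$. By (3), $\mathbb EN^2\le C$. Integrating over $\bar c$ at the states with $|\cos2\pi x_1|\le1/4$ gives $\mathbb E[N;E]\ge\kappa'$ for some $\kappa'>0$. By the Cauchy–Schwarz inequality, $\mathbb P(E,N\ge1)$ is bounded below.

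On $E$, join a state counted by $N$ to $0$ by first moving $x_1$ to $0$ the shorter way and then moving within $\{x_1=0\}$. Along this path, $c$ falls at rate at least $2$ until $\cos2\pi x_1\ge0.9$, and from then on $c\le\theta-0.3$. So all other states on the path have $c\le\theta-1/n$. Whp $\max|\zeta_x|\le\beta$, and then they satisfy $Y\le\theta-\beta s$. The probability that some state counted by $N$ has $|\zeta_x|>K-1$ is at most $C\Phi(1-K)$. Taking $K$ large proves the claim.

Given $Y$, let $x$ be the first doubtful state in a fixed order. Whether the learner probes $x$ does not depend on $\zeta_x$. So with conditional probability at least $\Phi(-K)$, the state $x$ is either probed and unsafe, or unprobed and safe. When $\max|\zeta_x|\le\beta$, the rest of its path is safe, and either outcome gives $V+M\ge1$. □

**Proof of Proposition 4.** Suppose that $\mathbb P(M=0)=1$ and that some state $x$ is, with positive probability, an unprobed element of $\partial R_n$. Then, with positive probability, the learner stops with $x$ unprobed and adjacent to an observed safe path from $0$. This event is determined by the observations and the random seed. Given these, $x$ is safe with positive probability, because $\Sigma$ is nonsingular. This contradicts $\mathbb P(M=0)=1$.

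For neighbours $x$ and $y$, integrating over $\bar c$ gives
$$\mathbb P\big(c(x)\le\theta<c(y)\big)\le C\,\mathbb E|c(x)-c(y)|\le C/n.$$
Hence $\mathbb E|\partial R_n|\le Cn^{d-1}$.

On $\Omega_0$, Lemma A.2(b) provides a patch of $\{c=\theta\}$ inside $U$ that is transverse to a coordinate direction. At least a positive (random) multiple of $n^{d-1}$ parallel grid lines cross this patch. By Lemma A.2(c), each of them contains a state of $\partial R_n$ when $n$ is large. □
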